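# Failure and Scope of the Energy Function Test for Nonlinear $\mathcal H_\infty$ Output Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear system, the past and future energy functions of $\mathcal H_\infty$ balancing, together with a coupling inequality, decide whether output feedback can attain a given $L_2$ gain. This work shows that the test is not sufficient for quadratic systems, even if any finite gain is accepted. We give a six-state quadratic system that has the same energy functions as its minimal linearization and passes the test at every level $\gamma\ge2$, but on which no deterministic causal controller attains a finite gain. With damping $0<\mu\le1$ the system is globally exponentially stable and still passes the test, while its optimal gain lies between $0.91/\mu$ and $1.16/\mu$.

We then determine what the energy functions do decide. Consider dissipative systems whose drift is polynomial, or analytic with polynomial growth in a strip of width $\varrho$. A finite gain from the disturbance and the initial state is attainable if and only if the linearization is stabilizable and detectable, the future energy is finite, and the past energy, taken over bounded trajectories, is positive definite. Under uniform versions of these conditions the gain is at most $\exp\exp(K/\varrho)$, independently of the state dimension. This rate is sharp, and the characterization fails for $C^\infty$ drift.

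## 1. Introduction

A controller for a large nonlinear system rarely has access to the state. It must act on a few noisy measurements, and it must be small enough to run in real time. Closed-loop balancing serves this goal by ranking states according to the past energy needed to reach them and the future energy needed to regulate them.

For *linear* systems, this ranking rests on a theorem of Doyle, Glover, Khargonekar and Francis [1]. Output feedback can attain a gain below $\gamma$ exactly when two Riccati equations have stabilizing semidefinite solutions that satisfy a coupling inequality. Mustafa and Glover [2] built $\mathcal H_\infty$ balancing on these two solutions.

For *nonlinear* systems, Scherpen [3] defined the corresponding energy functions through two Hamilton–Jacobi equations. Kramer, Gugercin, Borggaard and Balicki [4] computed their Taylor polynomials for quadratic systems with about a thousand states, and named controller design as one of their uses. Corbin and Kramer extended the computation to polynomial systems [5] and to reduced models [6]. It is thus natural to ask what these functions say about the performance that output feedback can attain.

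Ball, Helton and Walker [7] and van der Schaft [8] showed, under regularity assumptions, that two Hamilton–Jacobi inequalities and the coupling inequality remain necessary. Known sufficient conditions are local [9], require a unique worst-case state estimate [10], use an infinite-dimensional information state [11], or pass through a lifted linear model [12]. The information state theory suggests that the two energy functions should not give the exact optimal gain. To our knowledge, it has not been determined whether they bound it, or when they guarantee that it is finite.

More is known about stabilization without a gain requirement. Sontag [13] studied the regulation of analytic systems by an identification phase followed by a steering phase. Observability assumptions yield local [14] and semiglobal [15, 16] results, and contraction yields a global one [17]. The closest negative results are those of Mazenc, Praly and Dayawansa [18], which rely on finite escape times, and of Freeman [19], which concerns static feedback with sensor errors.

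The paper makes three contributions.

First, we show that the energy functions give no upper bound on the optimal gain (Theorem 2). The example lies in the class treated in [4], and its quadratic term conserves energy, as in fluid models. It has no finite escape times, and its state consists of the output and its derivative. The lower bound holds for every deterministic causal controller, of any dimension.

Second, for dissipative analytic systems we characterize when a finite gain is attainable globally (Theorem 3), with no observability assumption. Under uniform hypotheses the gain is bounded independently of the state dimension (Theorem 4).

Third, we show that this bound depends on the width of analyticity at the correct, doubly exponential, rate (Theorem 5).

The positive results use the identify-then-steer pattern of [13, 16]. They also use switching between a local and a global controller by means of a norm estimator [20, 21]. The additional ingredients are to predict the output by analytic continuation, without estimating the state, and to charge each failed attempt to the disturbance.

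Section 2 sets up the closed loop and the energy functions. Section 3 treats the quadratic example, Section 4 the positive results, and Section 5 their sharpness. Section 6 concludes.

## 2. Energy functions and output feedback

### 2.1. The closed loop

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for an operator norm or the $L_2$ norm on the interval at hand. Consider
$$\dot x=f(x)+Bv,\qquad y=Cx,\qquad f(0)=0,\tag{1}$$
with $x\in\mathbb R^n$, $v\in\mathbb R^m$ and $y\in\mathbb R^\ell$. The loop behind $\mathcal H_\infty$ balancing is
$$v=u+w_1,\qquad \tilde y=y+w_2,\qquad u=\mathcal K(\tilde y),\tag{2}$$
where $w=(w_1,w_2)$ is the disturbance. A *controller* $\mathcal K$ is any deterministic causal map between locally square integrable signals. It may be discontinuous, time-varying or infinite-dimensional.

**Definition 1.** A controller *attains the gain* $\gamma$ if, for $x(0)=0$ and every $w\in L_{2,\rm loc}$, the loop has a solution on $[0,\infty)$ and every solution satisfies
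$$\int_0^T|y|^2+|u|^2\,dt\le\gamma^2\int_0^T|w|^2\,dt\qquad\text{for all }T.\tag{3}$$
It *attains the full gain* $\Gamma$ if the same holds for every $x(0)$, with (3) replaced by
$$\int_0^T|x|^2+|u|^2\,dt\le\Gamma^2\Big(|x(0)|^2+\int_0^T|w|^2\,dt\Big).\tag{4}$$
The infima over all controllers are denoted by $\gamma^\star$ and $\Gamma^\star$.

Thus $\gamma^\star\le\max(1,\|C\|)\,\Gamma^\star$. Taking $x(0)=0$ and $w=0$ shows that either property forces $\mathcal K(0)=0$. Every trajectory of (1) is then a closed-loop trajectory with $u=0$ and $w=(v,-y)$. We call it a *masked* trajectory.

### 2.2. The energy functions and the coupling test

Let $1<\gamma\le\infty$ and $\eta=1-\gamma^{-2}$. Following [3, 4], define
$$\mathcal E_\gamma^-(x_0)=\inf_{\substack{x(-\infty)=0\\x(0)=x_0}}\frac12\int_{-\infty}^0\eta|y|^2+|v|^2\,dt,\qquad
\mathcal E_\gamma^+(x_0)=\inf_{\substack{x(0)=x_0\\x(\infty)=0}}\frac12\int_0^\infty|y|^2+\frac{|v|^2}{\eta}\,dt.$$
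For $\gamma=\infty$ we write $\mathcal E^\pm$.

**Theorem 1** ([1, 2, 3]). *Let $f(x)=Ax$ with $(A,B,C)$ minimal, and let $X,Y$ be the positive definite, stabilizing solutions of*
$$A^\top X+XA+C^\top C-\eta XBB^\top X=0,\qquad AY+YA^\top+BB^\top-\eta YC^\top CY=0.\tag{5}$$
*Then $\mathcal E_\gamma^+=\frac12x^\top Xx$ and $\mathcal E_\gamma^-=\frac12x^\top Y^{-1}x$. A stabilizing linear controller with gain below $\gamma$ exists if and only if $\lambda_{\max}(XY)<\gamma^2$.*

We say that (1) *passes the test at level* $\gamma$ if both energy functions are finite and smooth on $\mathbb R^n$, and $\mathcal E^+_\gamma(x)<\gamma^2\mathcal E^-_\gamma(x)$ for $x\ne0$.

## 3. A quadratic system on which the test fails

Let $x=(q,p)\in\mathbb R^3\times\mathbb R^3$ and
$$\dot q=p,\qquad \dot p=-q-\mu p+\kappa\,q\times p+v,\qquad y=q.\tag{6}$$
This is a mass on a spring, subject to a gyroscopic force whose axis is the position vector.

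**Theorem 2.** *Let $\kappa>0$, $0\le\mu\le1$ and $c_0=2\sqrt2-2$.*

*(a) The linearization of (6) is minimal. For every $1<\gamma\le\infty$, the energy functions of (6) equal those of its linearization on all of $\mathbb R^6$. The system passes the test at every level $\gamma\ge2$.*

*(b) If $\mu=0$, then $\gamma^\star=\infty$. If $\mu>0$, the unforced system is globally exponentially stable and*
$$\frac{\sqrt{c_0}}{\mu}\le\gamma^\star\le\frac1{\mu\sqrt{1-\mu^2/4}}.$$
*The zero controller attains the upper bound.*

Since $\sqrt{c_0}>0.91$, for small $\mu$ no controller improves on the zero controller by more than 9 percent. The linearization, which has the same energy functions, admits a gain below 2.

### 3.1. The energy functions

*Proof of Theorem 2(a).* The linearization is $(A_0\otimes I_3,B_0\otimes I_3,C_0\otimes I_3)$, where
$$A_0=\begin{bmatrix}0&1\\-1&-\mu\end{bmatrix},\qquad B_0=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_0=\begin{bmatrix}1&0\end{bmatrix}.$$
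It is minimal, and the solutions of (5) are $X=X_0\otimes I_3$ and $Y=Y_0\otimes I_3$.

Call a quadratic form *isotropic* if it is a combination of $|q|^2$, $q\cdot p$ and $|p|^2$. The vector $q\times p$ is orthogonal to $q$ and $p$, so the derivative of an isotropic form along (6) does not involve $\kappa$. With $Z=Y^{-1}$, every trajectory therefore satisfies
$$\begin{aligned}\tfrac{d}{dt}\,x^\top Xx&=-|y|^2-\eta^{-1}|v|^2+\eta^{-1}|v+\eta B^\top Xx|^2,\\ \tfrac{d}{dt}\,x^\top Zx&=\eta|y|^2+|v|^2-|v-B^\top Zx|^2.\end{aligned}\tag{7}$$
The matrices $A-\eta BB^\top X$ and $-(A+BB^\top Z)$ are Hurwitz and have isotropic Lyapunov functions. Hence the feedback $v=-\eta B^\top Xx$ makes (6) globally exponentially stable, and $v=B^\top Zx$ does so in reverse time. Integrating (7) gives $\mathcal E_\gamma^+=\frac12x^\top Xx$ and $\mathcal E_\gamma^-=\frac12x^\top Zx$.

It remains to check the coupling inequality. The entries of $X_0=\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ satisfy $c>0$ and
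$$2b+\eta b^2=1,\qquad 2\mu c+\eta c^2=2b,\qquad a=\mu b+(1+\eta b)c.$$
For $\gamma\ge2$ we have $\eta\ge\frac34$, so $0<b\le\frac12$, $c^2\le\frac43$ and $|b-\mu c|\le b$. The matrix $S=\left[\begin{smallmatrix}0&1\\1&-\mu\end{smallmatrix}\right]$ satisfies $A_0S=SA_0^\top$ and $SC_0^\top=B_0$. Thus $Y_0=SX_0S$ and $X_0Y_0=(X_0S)^2$, where
$$X_0S=\begin{bmatrix}b&(1+\eta b)c\\c&b-\mu c\end{bmatrix}.$$
Its spectral radius is at most $b+c\sqrt{1+\eta b}\le\frac12+\sqrt2<2$. ∎

In particular, all Taylor coefficients of degree three and higher in [4] vanish for (6), and the quadratic approximations are exact.

### 3.2. The attainable gain

The idea is as follows. When $\kappa|q|$ is large, the transverse velocity spins rapidly about $q$ and hardly moves the position. To damp it, the controller must push in phase with the spin. A small hidden change in $|q|$ detunes the spin and defeats this. The controller is left with a central force, which cannot remove angular momentum.

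We first bound what a central force can do at unit angular momentum.

**Lemma 1.** *For $g\in L_{2,\rm loc}$, the equation*
$$\ddot r=-r-\mu\dot r+r^{-3}+g,\qquad r(0)=1,\quad\dot r(0)=0,\tag{8}$$
*has a global positive solution. Let $J(t)=\int_0^t(r^2+g^2)$. For each $0<c<c_0$ there is $K_c$, independent of $g$ and $t$, such that*
$$c\int_0^tr^{-2}\le J(t)+K_c.$$

*Proof.* The function $E=\dot r^2+r^2+r^{-2}$ satisfies $\dot E\le\dot r^2+g^2\le E+g^2$. This gives global existence and positivity.

Let $I(t)=\int_0^t(\dot r^2+r^{-2})$, so that $\dot r^2\le E\le2+I+J$. We have
$$\tfrac d{dt}\big(r\dot r+\tfrac\mu2r^2\big)=\dot r^2+r^{-2}-(r^2-rg),\qquad r^2-rg\le c_0^{-1}(r^2+g^2).$$
Let $t_1$ be the last time in $[0,t]$ at which $r\le1$. Integration up to $t_1$ gives
$$I(t_1)\le c_0^{-1}J(t_1)+\sqrt{2+I(t_1)+J(t_1)}.$$
By Young's inequality, $cI(t_1)\le J(t_1)+K_c$. On $(t_1,t]$ we have $r>1$, and so $cr^{-2}\le r^2$. ∎

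*Proof of Theorem 2(b).* For $\mu>0$, an isotropic Lyapunov function gives stability. The upper bound is the $\mathcal H_\infty$ norm of $1/(s^2+\mu s+1)$. The bounded real lemma certifies it for the linearization by an isotropic storage function, which is then also a storage function for (6).

For the lower bound, let $\mu\ge0$ and suppose that a finite gain $\gamma$ is attained. Multiplying all signals by $\theta>0$ replaces $\kappa$ by $\kappa/\theta$. Hence for *every* $\kappa\ge1$ some controller $\mathcal K$ attains $\gamma$. Fix $0<c<c_0$ and $\Lambda>0$. The constants in $O(\cdot)$ below may depend on $c$ and $\Lambda$, but not on $\kappa$ or $\mathcal K$.

*Step 1: masked preparation.* For $0\le\lambda\le1$, let $x_\lambda=\big((1+\lambda)e_3,(1+\lambda)^{-1}e_1\big)$, where $e_j$ are the coordinate vectors. Take $\eta=1$ in (7). Under $v=B^\top Zx$, the backward trajectories from $x_\lambda$ tend to zero uniformly in $\lambda$. Since the linearization is controllable, all sufficiently small states can be reached from zero in unit time with $\int(|y|^2+|v|^2)\le1$.

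There is therefore a time $t_0$, independent of $\lambda$, in which a masked trajectory goes from $0$ to $x_\lambda$ with
$$\int|w|^2\le W:=1+\max_\lambda x_\lambda^\top Zx_\lambda.$$
The number $W$ does not depend on $\kappa$. Shift time so that this phase occupies $[-t_0,0]$.

*Step 2: the signal shown to the controller.* Set $\tilde y=0$ for $t<0$. For $t\ge0$ set
$$\tilde y(t)=r(t-1/\kappa)\,e_3,\qquad u=\mathcal K(\tilde y),$$
where $r$ solves (8) with $g=u\cdot e_3$, and $r=1$ at negative times. The delay and causality define these signals step by step. They do not depend on $\lambda$.

Lemma 1 and the inequality $r^2+r^{-2}\ge2$ give $2t\le J+(J+K_c)/c$. So there is a time $t_*=O(1)$ with
$$\int_0^{t_*}(r^2+|u|^2)=\Lambda.$$
On $[0,t_*]$, the bound on $E$ shows that $r$, $1/r$ and $\dot r$ are $O(1)$.

*Step 3: a true trajectory.* Put $\rho=r+\lambda$. Define $\zeta=\zeta_1+i\zeta_2$ and a positively oriented orthonormal frame $a_1,a_2,a_3$ by $\zeta(0)=1$, $a_j(0)=e_j$ and
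$$\dot\zeta=i\kappa\rho\zeta+\rho\,u\cdot(a_1+ia_2),\qquad \dot a_j=-\frac{\zeta_j}{\rho^2}a_3\ \ (j=1,2),\qquad \dot a_3=\frac{\zeta_1a_1+\zeta_2a_2}{\rho^2}.$$
Set $q=\rho a_3$ and $p=\dot q=\dot\rho a_3+\rho^{-1}(\zeta_1a_1+\zeta_2a_2)$. Then $x(0)=x_\lambda$, and
$$\dot p=\Big(\ddot\rho-\frac{|\zeta|^2}{\rho^3}\Big)a_3+\frac{\dot\zeta_1a_1+\dot\zeta_2a_2}{\rho},\qquad q\times p=\zeta_1a_2-\zeta_2a_1.$$
Hence (6) holds with $v=u+w_1$, where
$$w_1=\frac\mu\rho(\zeta_1a_1+\zeta_2a_2)+\varphi a_3,\qquad \varphi=\lambda+\frac1{r^3}-\frac{|\zeta|^2}{\rho^3}+u\cdot(e_3-a_3).\tag{9}$$
With $w_2=\tilde y-q$, this is a solution of the closed loop for each $\lambda$. On $[0,t_*]$ we have $|\zeta|\le1+\int\rho|u|=O(1)$, and so $\dot a_j=O(1)$.

*Step 4: the choice of $\lambda$.* Let
$$\theta_\lambda(t)=\kappa\lambda t+\kappa\int_0^tr,\qquad G_\lambda(t)=\int_0^te^{-i\theta_\lambda(s)}u(s)\,ds.$$
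Since $r$ and $u$ do not depend on $\lambda$, Plancherel's theorem gives
$$\int_{\mathbb R}|G_\lambda(t)|^2\,d\lambda\le\frac{2\pi\Lambda}{\kappa}\qquad(t\le t_*).$$
So some $\lambda\in[0,\kappa^{-1/2}]$ has $\int_0^{t_*}|G_\lambda|^2dt=O(\kappa^{-1/2})$. Fix this $\lambda$. Then
$$\sup_{[0,t_*]}|G_\lambda|^2\le2\|G_\lambda\|\,\|u\|=O(\kappa^{-1/4}).$$
Integration by parts gives
$$e^{-i\theta_\lambda}\zeta=1+\int_0^t\dot G_\lambda\cdot\rho\,(a_1+ia_2)\,ds=1+O(\kappa^{-1/8}).$$
Because $\dot\theta_\lambda=\kappa\rho$, it follows that $\int_0^t\rho\zeta\,ds=O(\kappa^{-1/8})$. Now write $\dot a_3=\sum_{j=1}^2(\rho\zeta_j)\,\rho^{-3}a_j$ and integrate by parts again. This gives $a_3=e_3+O(\kappa^{-1/8})$.

*Step 5: conclusion.* By Step 4, $\|\varphi\|$ and $\|w_2\|$ are $O(\kappa^{-1/8})$ on $[0,t_*]$. By (9) and Lemma 1,
$$\int_0^{t_*}|w|^2=\mu^2\int_0^{t_*}r^{-2}+O(\kappa^{-1/8})\le\frac{\mu^2(\Lambda+K_c)}{c}+O(\kappa^{-1/8}).$$
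Also $|y|=\rho\ge r$. Apply (3) on $[-t_0,t_*]$ and let $\kappa\to\infty$ to obtain
$$\Lambda\le\gamma^2\Big(W+\frac{\mu^2(\Lambda+K_c)}{c}\Big).$$
Letting $\Lambda\to\infty$ and then $c\to c_0$ gives $\gamma^2\mu^2\ge c_0$. For $\mu=0$ this is impossible. ∎

**Remark 1.** Fix $\gamma$ with $\gamma\mu<\sqrt{c_0}$. The proof finds one $\kappa$ for which every controller violates (3) with a disturbance whose energy is bounded independently of the controller. Rescaling makes that energy as small as desired, at the price of a larger $\kappa$. The energy functions do not depend on $\kappa$, so they cannot certify the gain $\gamma$ on any range of disturbance energies.

## 4. Finite gain for dissipative analytic systems

### 4.1. Assumptions and results

To accommodate semi-discretized PDEs, write $f(x)=-Lx+N(x)$, where $L=L^\top\succeq I$ may have arbitrarily large norm. Let $M\ge1$, $0\le\alpha<1$ and $0<\varrho\le1$.

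**(A1) Analyticity.** $N$ is holomorphic on $\{z\in\mathbb C^n:|\operatorname{Im}z|<\varrho\}$, and there $\|L^{-\alpha}D^jN(z)\|\le M(1+|z|)^M$ for $j=0,1,2$. Also $\|B\|,\|C\|,m\le M$.

**(A2) Dissipativity.** Every trajectory exists for all $t\ge0$ and satisfies
$$|x(t)|^2\le M\Big(e^{-t/M}|x(0)|^2+1+\int_0^te^{-(t-s)/M}|v(s)|^2ds\Big).$$

Every polynomial drift satisfies (A1) with $L=I$, $\alpha=0$, $\varrho=1$ and some $M$. Assumption (A2) provides an absorbing ball, inside which the dynamics may be unstable or chaotic.

Let $\mathcal E_b^-$ be defined like $\mathcal E^-$, with the condition $x(-\infty)=0$ replaced by boundedness of $x$ on $(-\infty,0]$. This version also detects invariant sets on which the output vanishes.

**Theorem 3.** *Assume (A1) and (A2). Then $\Gamma^\star<\infty$ if and only if*

1. *the linearization at the origin is stabilizable and detectable,*
2. *$\mathcal E^+(x)<\infty$ for all $x$, and*
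3. *$\mathcal E_b^-(x)>0$ for all $x\ne0$.*

*In that case $\mathcal E_b^-=\mathcal E^-$.*

The quantitative statement uses uniform versions of these conditions.

**(U1)** A linear controller $\dot\xi=A_c\xi+B_c\tilde y$, $u=C_c\xi$, with matrices of norm at most $M$, gives the linearized loop a matrix $A_{\rm cl}$ with $\|e^{tA_{\rm cl}}\|\le Me^{-t/M}$.

**(U2)** $\mathcal E^+(x)\le M|x|^2$ for all $x$.

**(U3)** Every trajectory satisfies $\int_0^T|x|^2\le M\big(|x(0)|^2+\int_0^T(|y|^2+|v|^2)\big)$ for all $T$.

**Theorem 4.** *Assume (A1), (A2) and (U1)–(U3). Then*
$$\Gamma^\star\le\exp\exp(K/\varrho),$$
*where $K$ depends only on $M$ and $\alpha$. The bound is attained by a controller that depends on the system only through $M,\alpha,\varrho$ and the linear controller in (U1).*

Thus, if one reduced-order linear controller serves a family of discretizations that satisfy these hypotheses uniformly, then one global controller serves the whole family.

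We prove both theorems together. Condition 1 implies (U1) after enlarging $M$. From now on, $K$ denotes constants that depend only on $M$, $\alpha$ and quantities already fixed. Any dependence on $\varrho$ is displayed.

### 4.2. Preliminary estimates

Let $\beta=(1-\alpha)/3$ and $\|v\|_*=\sup_t|\int_0^tv|$.

**Lemma 2.** *Let $x,x'$ be trajectories on $[0,T]$ whose initial states and inputs have norm at most $R$. Let $\bar x$ solve the linearization with the data of $x$. Then:*

*(a) $\sup|x-x'|\le K\big(|x(0)-x'(0)|+\min\{\|v-v'\|,\|v-v'\|_*^{1/3}\}\big)$;*

*(b) $|L^\beta x(t)|\le Kt^{-\beta}$ and $|x(t)-x(0)|\le K(1+|L^\beta x(0)|)\,t^\beta$;*

*(c) $\sup|x-\bar x|\le K(|x(0)|+\|v\|)^2$.*

*Proof.* By (A2), the trajectories stay in a fixed ball. We use Duhamel's formula and the bound $\|L^se^{-tL}\|\le t^{-s}$ for $0\le s\le1$. We also use the singular Gronwall inequality [22, Lemma 7.1.1]: if $0\le\phi(t)\le a+K\int_0^t(t-s)^{-\alpha}\phi(s)\,ds$ on $[0,T]$, then $\phi\le K'a$.

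For (a), it suffices to bound $\int_0^te^{-(t-s)L}B(v-v')\,ds$. The bound by $K\|v-v'\|$ is immediate. Let $\epsilon=\|v-v'\|_*$ and $h>0$. The part $s>t-h$ is at most $2MR\sqrt h$. After integration by parts, the rest is at most $M\epsilon(1+T/h)$. Take $h=\epsilon^{2/3}$.

Part (b) follows from $\alpha+\beta<1$, $2\beta<1$ and $|(e^{-tL}-I)x|\le t^\beta|L^\beta x|$. Part (c) follows from (a) with $x'=0$ and from $|L^{-\alpha}(N(x)-DN(0)x)|\le K|x|^2$. ∎

**Lemma 3.** *Assume (U1). There are $r_1\in(0,1]$ and $\Lambda\ge1$ with the following property. Let the linear controller be connected on an interval $I$ starting at $t_0$, and let $\chi=(x,\xi)$. If $|\chi(t_0)|+\|w\|\le r_1$, then*
$$\sup_I|\chi|^2+\int_I|\chi|^2\le\Lambda\big(|\chi(t_0)|^2+\|w\|^2\big).$$

*Proof.* Cut $I$ into blocks of length $T_1$, where $Me^{-T_1/M}\le\frac14$. Let $a_k$ be $|\chi|$ at the start of block $k$, and let $b_k$ be the norm of $w$ on that block. The proofs of Lemma 2(a) and (c) apply to the loop while $|\chi|\le1$. So, if $a_k+b_k$ is below a fixed constant, then $|\chi|\le K(a_k+b_k)$ on the block and
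$$a_{k+1}\le\tfrac14a_k+Kb_k+K(a_k+b_k)^2\le\tfrac12a_k+K'b_k.$$
By induction, $a_k\le a_0+2K'\|w\|$, so smallness persists. Squaring and summing the recursion finishes the proof. ∎

The energy functions enter the construction through the next lemma.

**Lemma 4.** *Assume conditions 1–3, or (U1)–(U3). For all $R,r>0$:*

*(a) $\mathcal E^+$ is bounded on $\{|x|\le R\}$;*

*(b) there are $T_0\ge1$ and $\sigma_0\in(0,1]$ such that $|x(0)|\le R$ and $\|(y,v)\|_{[0,T_0]}\le\sigma_0$ imply $|x(T_0)|\le r$.*

*Under (U1)–(U3), the constants depend only on $M,\alpha,R,r$.*

*Proof.* Assume conditions 1–3. Each state can be steered into $\{|x|<r_1\}$ in finite time, and the same input works for nearby states. Lemma 3 bounds the remaining cost, and the recursion in its proof gives convergence to zero. Compactness yields (a).

If (b) fails, there are trajectories $x_k$ on $[-k,0]$ with $|x_k(-k)|\le R$, $\|(y_k,v_k)\|\le1/k$ and $|x_k(0)|>r$. They are uniformly bounded by (A2). By the Arzelà–Ascoli theorem, a subsequence converges to a bounded trajectory on $(-\infty,0]$ with $y=0$, $v=0$ and $|x(0)|\ge r$. This contradicts condition 3.

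Now assume (U1)–(U3). Part (a) is immediate. For (b), (U3) gives $t_1\le T_0-1$ with $|x(t_1)|^2\le M(R^2+1)/(T_0-1)$. Applying (U3) from $t_1$ gives $t_2\in[T_0-1,T_0]$ with $|x(t_2)|^2\le M(|x(t_1)|^2+\sigma_0^2)$. Lemma 2(a), on an interval of length at most one, gives $|x(T_0)|\le K(|x(t_2)|+\sigma_0)$. Take $T_0$ large and $\sigma_0$ small. ∎

### 4.3. Predicting the output

Let $Y(x,v)$ denote the output on $[0,T]$ from the initial state $x$ and input $v$. For $G\ge1$ and $0<\theta\le1$, let $\mathcal F$ be the set of holomorphic functions
$$g:\{0<|t|<3T,\ |\arg t|<\theta\}\to\mathbb C^\ell,\qquad|g|\le G.$$

**Lemma 5.** *Fix $R$, $T\ge1$ and finitely many polynomial inputs $P$.*

*(a) There are $G$, independent of $\varrho$, and $\theta=\varrho/K$ such that $Y(x,P)$ extends to an element of $\mathcal F$ whenever $|x|\le R$.*

*(b) For $\tau\in(0,1]$ and $\epsilon>0$ there is $K$ such that, for $g,g'\in\mathcal F$,*
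$$\|g-g'\|_{[0,\tau]}\le\exp(-e^{K/\varrho})\quad\Longrightarrow\quad\|g-g'\|_{[0,T]}\le\epsilon.$$

*Proof.* (a) We use the classical device of scaling time [22]. Let $x$ be the real trajectory on $[0,3T]$. For complex $|\lambda-1|<\frac12$, define
$$\Phi_\lambda(z)(t)=e^{-\lambda tL}x(0)+\lambda\int_0^te^{-\lambda(t-s)L}\big[N(z(s))+BP(\lambda s)\big]ds.$$
The map $\lambda\mapsto\Phi_\lambda(x)$ is holomorphic, is bounded by $K$, and equals $x$ at $\lambda=1$. The Schwarz lemma gives $\sup|\Phi_\lambda(x)-x|\le K|\lambda-1|$.

Let $z_\lambda$ solve the differential equation whose integral form is $z=\Phi_\lambda(z)$. While $|z_\lambda-x|\le\varrho/2$, the singular Gronwall inequality gives $|z_\lambda-x|\le K|\lambda-1|$. Hence, for $|\lambda-1|<\theta:=\varrho/(2K)$, the solution exists on $[0,3T]$, is bounded, and is holomorphic in $\lambda$.

For real $\lambda$ we have $z_\lambda(s)=x(\lambda s)$. So $t\mapsto z_{t/s}(s)$ extends $x$ to the disc $|t-s|<\theta s$. These extensions agree on overlaps, and the discs cover the sector.

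(b) This is a chain-of-discs estimate; compare [23]. Let $\Delta=\|g-g'\|_{[0,\tau]}$ and $h(s)=(g-g')(e^s)/(2G)$. Then $|h|\le1$ on each disc of radius $\theta$ centered at a real $s\le\log T$, and $|h'|\le1/\theta$ at these centers.

Let $\nu$ be the maximum of $|h|$ on $[\log\tau-1,\log\tau]$. Then $|h|\ge\nu/2$ on a subinterval of length $\theta\nu/2$, so $\nu^3\le K\Delta^2/\theta$.

Apply the two-constants theorem [24] to the subharmonic function $\log|h|$ on a disc slit along a radius. It gives an absolute constant $\omega\in(0,1)$ such that $|h|\le\nu$ on $[s-\theta,s]$ implies $|h|\le\nu^\omega$ on $[s,s+\theta/2]$. After $k\le K/\varrho$ such steps, $|h|\le\nu^{\omega^k}$ on $[\log\tau,\log T]$. This gives (b). ∎

The controller can therefore try many inputs, each for a very short time, and predict what each would do over a long horizon.

**Lemma 6.** *Assume the conclusions of Lemma 4, and let $R\ge1$ and $0<r\le1$. There is a causal procedure of duration at most $T_s$, with $|u|\le U$, and there is $\delta=\exp(-e^{K/\varrho})$, with the following property. If it starts at $x_*$ with $|L^\beta x_*|\le R$, and $\|w\|\le\delta$ while it runs, then it ends with $|x|\le r$ and*
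$$\tfrac12\|(y,u)\|^2\le\mathcal E^+(x_*)+r.$$
*The constants $T_s$ and $U\ge1$ do not depend on $\varrho$.*

*Proof.* Choose $E\ge1$ with $2\mathcal E^+<E^2$ on $\{|x|\le R\}$. By (A2), trajectories with $|x(0)|\le R+1$ and $\|v\|\le E+1$ stay in a ball of some radius $R_1$. Take $T_0,\sigma_0$ from Lemma 4(b) for $(R_1,r)$. Choose an integer $k$ with $(E+1)/\sqrt k\le\sigma_0/2$, and put $T=kT_0$. Let $0<\epsilon\le\sigma_0/10$.

*The list of inputs.* Let $\Pi_d$ be the orthogonal projection of $L_2(0,T)$ onto polynomials of degree at most $d$. For $\|v\|\le E$,
$$\|v-\Pi_dv\|_*\le E\sup_t\|(I-\Pi_d)1_{[0,t]}\|.$$
The right side tends to zero, because the indicator functions form a compact set. Take $d$ large, and take a fine finite net $P_1,\dots,P_{k_0}$ of the polynomials of degree at most $d$ and norm at most $E$. By Lemma 2(a), every $v$ with $\|v\|\le E$ then has a $P_i$ with
$$\|P_i\|\le\|v\|+\epsilon,\qquad\|Y(x,P_i)-Y(x,v)\|\le\epsilon\quad\text{for }|x|\le R.\tag{10}$$
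Let $U\ge1$ bound all $|P_i|$ on $[0,T]$.

*The procedure.*

1. For $i=1,\dots,k_0$ in turn, apply $P_i|_{[0,\tau]}$ and record $\tilde y$. Let $g_i\in\mathcal F$ be nearest to the record in $L_2(0,\tau)$. It exists by Montel's theorem and is unique by convexity.
2. Choose the first $i$ that minimizes $\|(g_i,P_i)\|_{[0,T]}$. Choose the first window $[(j-1)T_0,jT_0]$, $1\le j\le k$, on which $(g_i,P_i)$ has least norm.
3. Apply $P_i|_{[0,jT_0]}$.

*The analysis.* Choose $\tau$ with $k_0\tau U^2\le1$. By Lemma 2(a) and (b), we can also take $\tau$ so small that the following holds whenever $\|w\|\le1$. Step 1 costs at most $\epsilon$, and throughout it
$$|x(t)|\le R+1,\qquad\|Y(x(t),P_i)-Y(x_*,P_i)\|\le\epsilon\quad\text{for all }i.$$
None of these choices involves $\varrho$.

Define $\mathcal F$ by Lemma 5(a) with radius $R+1$. Let $x_i$ be the state at the start of test $i$. The record is within $K\delta$ of $Y(x_i,P_i)$ in $L_2(0,\tau)$, so $g_i$ is within $2K\delta$ of it. By Lemma 5(b), there is $\delta=\exp(-e^{K/\varrho})$ for which
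$$\|g_i-Y(x_*,P_i)\|_{[0,T]}\le2\epsilon\quad\text{for all }i.$$
Apply (10) to a nearly optimal input for $x_*$. This shows that the chosen index satisfies
$$\|(g_i,P_i)\|\le\sqrt{2\mathcal E^+(x_*)}+5\epsilon\le E+1.$$
On the chosen window, the norm of $(g_i,P_i)$ is therefore at most $\sigma_0/2$.

After decreasing $\delta$, Lemma 2(a) shows that in step 3 the true signals $(y,v)$ and $(y,u)$ are within $5\epsilon$ of $(g_i,P_i)$. So $\|(y,v)\|\le\sigma_0$ on the window, and the final state has norm at most $r$. The total cost is at most $\epsilon+\frac12\big(\sqrt{2\mathcal E^+(x_*)}+10\epsilon\big)^2$. For small $\epsilon$ this is at most $\mathcal E^+(x_*)+r$. ∎

### 4.4. Complete controller

The constants are chosen in the following order.

- Take $r_1,\Lambda$ from Lemma 3, and take $T_0,\sigma_0$ from Lemma 4(b) for $(3M,r_1/3)$.
- Put $\sigma=\min\{r_1/3,\ \sigma_0/(4M\sqrt{T_0})\}$ and $r=\sigma/(3M\sqrt\Lambda)$.
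- By Lemma 2(b), let $R\ge1$ bound $|L^\beta x(1)|$ when $|x(0)|\le3M$ and $\|v\|\le1$.
- Take $T_s,U,\delta$ from Lemma 6 for $(R,r)$, with $\delta\le r$. Put $T_r=1+2M\log U$.

**Algorithm 1.** Start with a local phase, and alternate the two phases.

- *Local phase.* Set $\xi=0$ and $\vartheta=0$. Run the linear controller together with the monitor $\dot\vartheta=-\vartheta+|\tilde y|^2$. Stop when $|\xi|^2+\vartheta=\sigma^2$.
- *Search phase.* Apply $u=0$ for time $T_r+1$. Then run the procedure of Lemma 6.

We always have $|u|\le U$, and $|u|\le1$ in local phases. Each search phase lasts at least one time unit. So the loop has a unique global solution.

### 4.5. Proofs of Theorems 3 and 4

*Sufficiency and the gain bound.* By causality we may assume $w\in L_2(0,\infty)$. Here "cost" means the integral of $|x|^2+|u|^2$. Define
$$d(t)^2=e^{-t/M}|x(0)|^2+\int_0^te^{-(t-s)/M}|w|^2ds.$$
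By (A2),
$$|x(t)|^2\le M\Big(2d(t)^2+1+2\int_0^te^{-(t-s)/M}|u|^2ds\Big).\tag{11}$$
Call an interval $I$ *quiet* if $\int_I(|w|^2+d^2)\le\delta^2$. We show that the cost on a quiet interval is bounded by a constant $J$ that does not depend on its length or on $\varrho$.

(i) Suppose that $[t-T_r,t]\subset I$ and that $|u|\le1$ there. Since $(d^2)'\le|w|^2$, we have $d(t)\le\delta\le1$. The integral in (11) is at most $2M$. Hence $|x(t)|\le3M$.

(ii) Suppose that a local phase starts in $I$ with $|x|\le r$. Lemma 3 gives $|\xi|^2+\vartheta\le8M^2\Lambda r^2<\sigma^2$, so the phase lasts to the end of $I$.

(iii) By (i) and Lemma 6, a search phase contained in $I$ ends with $|x|\le r$. By (ii), $I$ therefore meets at most two search phases and two local phases.

(iv) Consider the part of a local phase that lies in $I$, and suppose it is longer than $T_r+T_0$. After time $T_r$ we have $|x|\le3M$, by (i). Over the next $T_0$ time units the monitor gives $\|(\tilde y,u)\|^2\le3M^2T_0\sigma^2$. Hence $\|(y,v)\|\le\sigma_0/2+\delta\le\sigma_0$. At the end of that time, $|x|\le r_1/3$ and $|\xi|\le r_1/3$. Lemma 3 bounds the cost of the rest of this part by a constant.

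By (iii) and (iv), the rest of $I$ has bounded length, and (11) bounds its cost. This gives $J$.

Now put
$$D^2=\int_0^\infty(|w|^2+d^2)=M|x(0)|^2+(M+1)\|w\|^2.$$
If $D\le\delta$, the first local phase never ends, by (ii), and Lemma 3 gives (4). Otherwise $[0,\infty)$ splits into at most $2D^2/\delta^2$ quiet intervals, and the cost is at most $2JD^2/\delta^2$. In both cases (4) holds with $\Gamma=K/\delta$. This proves sufficiency in Theorem 3. Under (U1)–(U3) all constants are uniform, which proves Theorem 4.

*Necessity.* Let a controller attain the full gain $\Gamma$. With $w=0$, it provides an input with $\int_0^\infty(|x|^2+|v|^2)\le\Gamma^2|x(0)|^2$. Masked trajectories give (U3) with constant $\Gamma^2$. By Lemma 2(a),
$$|x(t)|^2\le K\int_{t-1}^t(|x|^2+|v|^2)\tag{12}$$
whenever the integral is at most one. So the undisturbed loop tends to zero, and condition 2 holds.

Consider a bounded trajectory on $(-\infty,0]$ with $\|(y,v)\|<\infty$. By (U3) it lies in $L_2$, and so $x(-\infty)=0$ by (12). Thus $\mathcal E_b^-=\mathcal E^-$. Applying (U3) again gives $\|x\|\le\Gamma\|(y,v)\|$, and (12) yields condition 3.

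Finally, scale the data to zero and use Lemma 2(c). The linearization then has finite-horizon optimal costs at most $\Gamma^2|x(0)|^2$, and it satisfies (U3). These two facts exclude uncontrollable and unobservable modes, respectively, in the closed right half-plane. This is condition 1. ∎

The values of the future energy also have a meaning for output feedback: they give the optimal nominal cost.

**Corollary 1.** *Assume (A1), (A2) and conditions 1–3. For all $R,\epsilon>0$ there are a controller and a constant $H$ such that*
$$\frac12\int_0^\infty|y|^2+|u|^2\,dt\le\mathcal E^+(x(0))+\epsilon+H\|w\|^2$$
*for all $|x(0)|\le R$ and $w\in L_2$.*

*Proof.* Let Algorithm 1 have full gain $\Gamma$. Run the procedure of Lemma 6 once, with radius $\max(1,\|L^\beta\|R)$ and with $r+M^2\Gamma^2r^2\le\epsilon$. Then start Algorithm 1. If $\|w\|\le\delta$, the claim follows from Lemma 6 and (4). Otherwise (A2) and (4) bound the cost by a constant times $1+\|w\|^2\le(1+\delta^{-2})\|w\|^2$. ∎

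**Remark 2.** Dissipativity cannot be dropped from Theorem 3. System (6) with $\mu=0$ satisfies (A1) and conditions 1 and 2. Detectability of its linearization provides a positive definite isotropic form $V$ with $\dot V\le-|x|^2+K(|y|^2+|v|^2)$, which gives condition 3. Yet $\Gamma^\star=\infty$.

## 5. An example showing that analyticity is needed

**Theorem 5.** *There are $M$, $\varrho_0>0$ and seven-state systems $\Sigma_\varrho$, $0\le\varrho\le\varrho_0$, with one input and one output. They satisfy (A2), (U1)–(U3) and $\mathcal E_b^-(x)\ge|x|^2/M$, and they have the following properties.*

*(a) For $\varrho>0$, (A1) holds with $L=I$ and $\alpha=0$, and $\Gamma^\star\ge\frac12\exp\exp\big(1/(2\varrho)\big)$.*

*(b) $\Sigma_0$ has $C^\infty$ drift. For every controller, the undisturbed loop has a solution with $y\equiv\pi/2$. In particular, $\Gamma^\star=\infty$.*

*Proof.* The output will stay high unless the input tracks a hidden chaotic phase.

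*The switch.* Let $\phi_0$ be smooth and nondecreasing, equal to $0$ for $s\le\frac32$ and to $1$ for $s\ge\frac52$. For $0<\varrho\le\frac12$, let
$$\phi_\varrho(s)=\int\phi_0'(\tau)\big[1-\exp(-e^{(s-\tau)/\varrho})\big]d\tau.$$
The bracket is bounded by 2 when $|\operatorname{Im}s|<\varrho$, and derivatives can be moved onto $\phi_0'$. So $\phi_\varrho$ and its first two derivatives are bounded on that strip, uniformly in $\varrho$.

Put $\Delta=\exp(-e^{1/(2\varrho)})$, with $\Delta=0$ for $\varrho=0$. On the real line, $0\le\phi_\varrho\le1$. Moreover, $\phi_\varrho\le\frac12$ for $s\le1$, and $\phi_\varrho\ge1-\Delta$ for $s\ge3$.

*The system.* Let $a,b,s\in\mathbb R$ and $c,z\in\mathbb R^2$, with $c^\perp=(-c_2,c_1)$. The output is $y=b$, and
$$\begin{aligned}
\dot a&=-a+v,\\
\dot b&=-b+\tfrac\pi2\phi_\varrho(s)\sin^2b,\\
\dot c&=(2\sin b-1-|c|^2)c+2\pi c^\perp,\\
\dot z&=-z+\sin(b)\,G(c,z),\\
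\dot s&=-s+700\sin(b)\,\big(1-\cos(a-z_2)\big).
\end{aligned}$$
Here $G$ is a trigonometric polynomial, independent of $\varrho$, chosen as follows.

The map $\Psi(z)=(z_2,\,20\sin z_2-z_1)$ is a rotation followed by a shear. It is therefore the time-one map of a continuous 1-periodic field $g(t,z)$ that is Lipschitz in $z$ and vanishes for $0\le t\le\frac12$. By the Stone–Weierstrass theorem, we can make $G(\cos2\pi t,\sin2\pi t,z)$ uniformly close to $z+g(t,z)$ on a large ball.

Suppose that $c(0)=(1,0)$ and that $b\in[\frac\pi2-2\Delta,\frac\pi2]$ on $[0,j+1]$, for an integer $j\ge0$. Then $c$ has angle $2\pi t$, and $1-4\Delta^2\le|c|^2\le1$. For an accurate $G$ and small $\varrho_0$, Gronwall's inequality shows that $z(j)\in[-4,4]^2$ implies
$$|z(t)-z(j)|\le\tfrac14\ \text{ on }[j,j+\tfrac12],\qquad|z(j+1)-\Psi(z(j))|\le\tfrac14.\tag{13}$$

*The hypotheses.* For $\varrho>0$, (A1) holds uniformly. Direct differentiation gives
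$$\tfrac d{dt}|x|^2\le-|x|^2+K\sin^2b+v^2.\tag{14}$$
Since $\sin^2b\le\min(1,y^2)$, this yields (A2), (U3) and the bound on $\mathcal E_b^-$. The linearization is stable and independent of $\varrho$, so (U1) holds with the zero controller.

For (U2), use $v=\sin(b)\,G_2(c,z)$, which satisfies $|v|\le K|b|$. Then $a-z_2$ decays like $e^{-t}$, so $|s(t)|\le K|x(0)|e^{-t/2}$. Once this bound is at most one, $|b|$ decays at rate at least $1-\pi/4$. For small $x(0)$ this holds from the start. Otherwise it holds after time $2\log(K|x(0)|)$, and until then $|b|\le e^{-t}|b(0)|+\pi/2$. In both cases the cost is at most $K|x(0)|^2$, and $x\to0$ by (14).

*The lower bound.* Given a controller, let $v$ be its response to the constant measurement $\pi/2$. With $a(0)=0$, this fixes $a(t)$. For each $j$, choose $\varepsilon_j\in\{0,1\}$ such that $a(t)$ has distance at least $\pi/2$ from $\varepsilon_j\pi+2\pi\mathbb Z$ on at least half of $[j,j+\frac12]$. Put $I_j=[\varepsilon_j\pi-\frac12,\varepsilon_j\pi+\frac12]$.

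Start from $a=0$, $b=\frac\pi2$, $c=(1,0)$, $s=9$ and $z=(0,\tau)$. As in the theory of topological horseshoes [25], we construct nested compact intervals $S_j$, with $S_0=I_0$, such that:

- for $\tau\in S_j$, we have $b\in[\frac\pi2-2\Delta,\frac\pi2]$ on $[0,j]$, $s(j)\ge9$ and $|z_1(j)|\le4$;
- the map $\tau\mapsto z_2(j)$ takes $S_j$ onto $I_j$.

Suppose that $S_j$ is given, and let $\tau\in S_j$. We always have $0<b\le\frac\pi2$, so $\dot s\ge-s$ and $s\ge9/e>3$ on $[j,j+1]$. Thus $\phi_\varrho(s)\ge1-\Delta$ there. For $\Delta\le\frac1{20}$, this gives $\dot b\ge0$ at $b=\frac\pi2-2\Delta$. So $b$ stays in its interval, and (13) applies.

On a subset of $[j,j+\frac12]$ of measure $\frac14$, we have $1-\cos(a-z_2)\ge1-\sin\frac34>0.3$. Hence
$$s(j+1)\ge e^{-1}\cdot700\cdot\tfrac12\cdot0.3\cdot\tfrac14>9.$$
Also $|z_1(j+1)|\le\pi+\frac34<4$. At the two ends of $I_j$, the term $20\sin z_2$ has opposite signs and modulus above $9.5$. So $z_2(j+1)$ covers $[-5,5]$ as $\tau$ runs through $S_j$. Some compact subinterval $S_{j+1}$ is therefore mapped onto $I_{j+1}$.

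Take $\tau\in\bigcap_jS_j$. With $w_1=0$ and $w_2=\frac\pi2-b$, we obtain a closed-loop solution with $|x|\ge1$ and $|w|\le2\Delta$ for all time. Letting $T\to\infty$ in (4) gives $2\Gamma\Delta\ge1$, which proves (a). For $\Delta=0$ we have $w=0$ and $y\equiv\pi/2$, which proves (b). ∎

## 6. Conclusions and future directions

The two-equation test behind linear $\mathcal H_\infty$ balancing does not extend to quadratic systems. A quadratic term can leave the energy functions unchanged at every level $\gamma>1$ and still make every finite gain unattainable. More accurate computation of these functions cannot reveal this obstruction. For dissipative analytic systems, the energy functions and the linearization do decide whether a finite full gain exists.

Several questions remain. Algorithm 1 is an existence construction, and we have not estimated how its constants grow with $M$. The lower bound of Theorem 5 concerns the full gain and uses nonpolynomial drift, so the worst case among dissipative quadratic systems is not determined. We also do not know whether fewer than six states suffice in Theorem 2. Finally, that example suggests looking for closed-loop balancing criteria that compare pairs of trajectories, and so measure how well the sensors distinguish states that need different controls.
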